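# Strong Vertex Connectivity in Hypergraph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, McGregor and Tench (PODS 2015) gave sketches of size $O(kn\operatorname{polylog} n)$ for testing whether $k$ queried vertices disconnect a graph and for approximating vertex connectivity. They remarked that their algorithms carry over to hypergraphs. We study how far such an extension can go under *strong* deletion, where a deleted vertex destroys every hyperedge containing it.

For every fixed rank $r\ge3$, the query problem has space complexity $\tilde\Theta(k^{r-1}n)$ when $n\ge 2(k+r)$. Our main result is that an approximation scheme cannot lower this exponent, even with many passes and no hyperedge deletions. For every $\delta>0$ there is a constant $\epsilon>0$ such that distinguishing connectivity at most $k$ from at least $(1+\epsilon)k$ in $p$ passes requires $\Omega(k^{r-1-\delta}n/p)$ bits, for all large $k$ and $n\ge4k$. In one pass, even a small polynomial approximation factor requires $\Omega(k^{r-2-\delta}n)$ bits, for large $k$ and $n\ge k^{1+\delta}$. In contrast, a factor $3r$ is achievable on insert-only streams with $\tilde O(kn)$ bits and $O(k\log n)$ passes, if running time is unrestricted.

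## 1 Introduction

A hyperedge often represents an interaction that needs all of its participants. When one participant fails, the whole interaction is lost. This is called *strong* vertex deletion. Under *weak* deletion, the hyperedge continues to join its surviving vertices. The two notions agree on graphs, and Dewar, Pike and Proos [9] compare them on hypergraphs.

This paper concerns the memory needed to measure resilience to vertex failures when the hyperedges arrive in a stream. For graphs, Guha, McGregor and Tench [15] showed that $\tilde O(kn)$ bits suffice to answer a query about $k$ failed vertices. They also showed that $\tilde O(kn/\epsilon)$ bits suffice to approximate connectivity $k$ within a factor $1+\epsilon$. Assadi and Shah [3] later obtained the exact answer in $\tilde O(kn)$ bits.

Section 4.1 of [15] states that the algorithms extend to hypergraphs of constant rank, without fixing a deletion convention. Under weak deletion the bounds do extend, since a hyperedge can be replaced by a clique. We show that under strong deletion no algorithm achieves them.

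### 1.1 Our Contributions and Related Work

Throughout, $n$ is the number of vertices, $r\ge3$ is a constant bound on the size of a hyperedge, and $\kappa$ is vertex connectivity under strong deletion. All our lower bounds hold for randomized algorithms on insert-only streams without repeated hyperedges.

**Connectivity Queries.** In Section 3, we give a sketch of size $\tilde O(k^{r-1}n)$ that determines the connected components after every deletion of at most $k$ vertices. For $n\ge2(k+r)$, even one query requires $\Omega(k^{r-1}n)$ bits. The algorithm is that of [15] with more samples. The analysis follows the two-case outline of [3], with sunflowers replacing disjoint paths. Chitnis et al. [6] used sampling and sunflowers in a similar way for hitting set.

**Large Approximation Factors.** In Section 4, we show that for every $\delta>0$ there is $c>0$ such that distinguishing $\kappa\le k$ from $\kappa\ge k^{1+c}$ in one pass requires $\Omega(k^{r-2-\delta}n)$ bits, for large $k$ and $n\ge k^{1+\delta}$. The difficulty lies in not knowing the cut in advance. For a fixed cut, a greedy matching approximates the number of vertices needed to hit the crossing hyperedges within a factor $r$.

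**Approximation Schemes.** Section 5 contains our main result. For every $\delta>0$ there is $\epsilon>0$ such that distinguishing $\kappa\le k$ from $\kappa\ge(1+\epsilon)k$ in $p$ passes requires $\Omega(k^{r-1-\delta}n/p)$ bits, for large $k$ and $n\ge4k$. For $k=\lfloor n/4\rfloor$ and polylogarithmically many passes, this is nearly the cost of storing the whole hypergraph.

The closest earlier bounds we know concern exact problems. These are $\Omega(kn)$ for vertex connectivity of graphs [15, 19], $\Omega(kn/p)$ for multigraphs [3], and $\Omega(k^r)$ for one-pass hitting set [6].

Our proof packs many instances into one hypergraph, in the spirit of Dell and van Melkebeek [8], and creates the gap with a PCP of proximity. The packing uses induced matchings of linear size, which Fomin et al. [13] previously related to approximate vertex cover.

**Sparse Certificates.** The construction of Section 5 also gives hypergraphs in which any spanning subhypergraph with nearly the same connectivity has $\Omega(k^{r-1-\delta}n)$ hyperedges. In Section 6, we show that a constant amount of slack removes this obstruction. If $\kappa\ge3rk$, then $O(kn\log^2n)$ hyperedges suffice to keep the connectivity above $k$. They can be found in $O(k\log n)$ passes over an insert-only stream, with unrestricted running time.

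Two gaps remain. The bound of Section 4 is about a factor $k$ below that of Section 3. We also do not locate the transition between the factors $1+\epsilon$ and $3r$.

## 2 Models and Preliminaries

**Hypergraph Preliminaries.** Hyperedges have between $2$ and $r$ vertices. We write $G[U]$ for the hypergraph on $U$ formed by the hyperedges contained in $U$, and $G\setminus S=G[V\setminus S]$. Let $\kappa(G)$ be the least size of a set $S$ for which $G\setminus S$ is disconnected, or $n-1$ if there is no such set. We assume $1\le k\le n-2$.

A hyperedge *crosses* $A$ if it meets both $A$ and $V\setminus A$. The *hitting number* $\tau(G)$ is the least size of a set meeting every hyperedge. A set is *independent* if it contains no hyperedge. A matching is *induced* if its vertex set contains no other hyperedge. A *$k$-sunflower* consists of $k$ hyperedges containing a set $K$, whose parts outside $K$ are nonempty and pairwise disjoint.

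**Streams and Sketches.** A dynamic stream inserts and deletes hyperedges, and an insert-only stream only inserts them. Space is measured in bits and running time is unrestricted. Lower bounds apply to success probability $2/3$. Hidden constants may depend on $r$ and $\delta$, and $\tilde O$ hides powers of $\log n$. A linear sketch is *vertex-based* if each measurement involves only hyperedges containing one particular vertex.

**Theorem 1** ([15], extending [1]). *There is a vertex-based sketch with $\operatorname{polylog} n$ bits per vertex that yields a subhypergraph with the same components as the input. Its failure probability can be made any fixed inverse polynomial in $n$.*

**Communication Problems.** In indexing, Alice holds $t$ bits and sends one message to Bob, who must output the bit at a position known only to him. In disjointness, the players hold subsets of $[t]$ and may interact to decide whether they intersect. Both require $\Omega(t)$ bits of randomized communication [16].

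## 3 Warm-Up: Vertex Connectivity Queries

Let $q=1/(k+1)$ and $R=\lceil Cq^{-r}\ln n\rceil$, where $C$ is a large constant depending on $r$. Form independent sets of vertices $V_1,\dots,V_R$ at random, each including every vertex independently with probability $q$. Let $T_i$ be any subhypergraph of $G[V_i]$ with the same components, and let $H=(V,\bigcup_iT_i)$.

**Lemma 2.** *With high probability, $H\setminus S$ and $G\setminus S$ have the same components for all $S$ with $|S|\le k$.*

*Proof.* Let $c=1+r2^r$. Call a hyperedge $e$ *exposed* if there are sets $A$ and $S'$, with $|S'|\le ck$, such that $e$ is the only hyperedge of $G\setminus S'$ crossing $A$. We show that two events hold with high probability.

The first event is that every exposed hyperedge lies in $H$. Fix $e$ and its sets $A,S'$. A sample contains $e$ and avoids $S'$ with probability at least $q^r(1-q)^{ck}\ge q^r\exp(-c)$. For such a sample, $T_i$ must contain $e$. Now take a union bound over the $O(n^r)$ hyperedges.

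The second event is that, for every $S$ with $|S|\le k$ and every $k$-sunflower in $G\setminus S$, some sample avoids $S$ and contains a member of the sunflower. If the common set is $K$, one sample does so with probability at least
$$(1-q)^k\,q^{|K|}\left(1-(1-q^{r-|K|})^k\right)\ge kq^r/6 .$$
All samples therefore fail with probability at most $n^{-Ck/6}$. There are only $n^{O(rk)}$ choices of $S$ and the sunflower.

Assume both events. Let $A$ be a component of $H\setminus S$, and suppose the family $\mathcal F$ of hyperedges of $G\setminus S$ crossing $A$ is nonempty. No member of $\mathcal F$ lies in a sample $V_i$ avoiding $S$, since $T_i$ would then connect its vertices in $H\setminus S$. Hence $\mathcal F$ has no $k$-sunflower.

Choose an inclusion-minimal $e\in\mathcal F$, and group the other members $f$ according to $f\cap e$. In each group, take a maximal subfamily whose sets $f\setminus e$ are disjoint. These sets are nonempty, so there are fewer than $k$ of them. Their union hits the whole group and avoids $e$.

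Adding these at most $2^r$ unions to $S$ shows that $e$ is exposed. Thus $e$ lies in $H\setminus S$ and crosses $A$, a contradiction. □

With high probability, every vertex belongs to $O(k^{r-1}\log n)$ samples. Applying Theorem 1 to each $G[V_i]$ gives the following.

**Theorem 3.** *There is a vertex-based sketch of size $\tilde O(k^{r-1}n)$ that, with high probability, determines the components of $G\setminus S$ for all $|S|\le k$ simultaneously. In particular, it decides whether $\kappa(G)\le k$ in one pass over a dynamic stream.*

The dependence on $k$ is already necessary for one query.

**Theorem 4.** *Let $n\ge2(k+r)$. A one-pass algorithm that tests whether a set of $k$ vertices, given after the stream, disconnects the hypergraph requires $\Omega(k^{r-1}n)$ bits.*

*Proof.* We adapt the indexing reduction of [15]. Fix a set $L$ of $k+r-1$ vertices. Alice has a bit for each pair $(v,T)$ with $v\notin L$, $T\subseteq L$ and $|T|=r-1$. She inserts $T\cup\{v\}$ if the bit is $1$.

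To learn the bit $(v,T)$, Bob inserts all pairs in $V\setminus\{v\}$ and queries $L\setminus T$. The remaining hypergraph is connected exactly when the bit is $1$. Alice has $(n-|L|)\binom{k+r-1}{r-1}=\Omega(k^{r-1}n)$ bits. □

## 4 Large Approximation Factors in One Pass

A single hyperedge changes $\kappa$ very little, so we now encode each bit by a large matching. Our matchings are indexed by well-separated directions on a sphere. This idea comes from constructions of induced matchings in graphs [2, 12, 17].

**Lemma 5.** *For a fixed prime $P$ and every $D\ge1$, there is a set $Z\subseteq\{0,\dots,P-1\}^D$ with $|Z|\ge(P/4)^D/(DP^2)$ such that all distinct $z,z'\in Z$ satisfy*
$$\frac D{2P}\le\langle z-z',z\rangle\le\frac{DP^2}2 .$$
*Membership in $Z$ is decided by a circuit of size $\operatorname{poly}(D)$.*

*Proof.* Take a maximal linear code in $\mathbb F_P^D$ of Hamming distance at least $D/P$. By maximality, every vector is at distance less than $D/P$ from a codeword. Each such ball has at most $2^DP^{D/P}\le4^D$ points, so the code has at least $(P/4)^D$ words.

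View the words as integer vectors. Their squared norms take at most $DP^2$ values. Let $Z$ consist of the words with the most frequent value. Then $\langle z-z',z\rangle=\|z-z'\|^2/2$, which gives both inequalities. Membership is tested by a parity check and a norm computation. □

**Construction.** Let $d=r-1$, $D=dm$ and $N=P^m$. Take $d$ disjoint copies $X_1,\dots,X_d$ of $X=\{0,\dots,P-1\}^m$. For $z=(z_1,\dots,z_d)\in Z$ and $a\in X$, put
$$x_j=(a+z_j)\bmod P\in X_j,\qquad w=(x_1,\dots,x_d)-z\in\mathbb Z^D .$$
Let $W$ be the set of vectors $w$ that arise. Each equals $(a,\dots,a)-P\chi$ for some $\chi\in\{0,1\}^D$, so $|W|\le2^DN$.

For fixed $z$, the hyperedges $\{w,x_1,\dots,x_d\}$ form a matching $M_z$ of size $N$, because each vertex determines $a$. A hyperedge determines $z$, so different matchings share no hyperedge.

**Lemma 6.** *Let $c=1/(8P^6\ln P)$ and let $m$ be large. For every $z\in Z$ there are sets $A_z\subseteq W$ and $S_z\subseteq\bigcup_jX_j$, with $|S_z|\le2dN^{1-c}$, such that:*

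1. *at least $N/2$ hyperedges of $M_z$ meet $A_z$;*
2. *for $z'\ne z$, every hyperedge of $M_{z'}$ that meets $A_z$ also meets $S_z$.*

*Proof.* Let $\bar x$ be the mean of $X$. Put $x\in X_j$ in $S_z$ if $|\langle x-\bar x,z_j\rangle|\ge m/(4P)$. By Hoeffding's inequality, this holds for at most a fraction $2\exp(-m/(8P^6))=2N^{-c}$ of $X_j$.

Let $A_z$ consist of the $W$-vertices of those hyperedges of $M_z$ that avoid $S_z$. There are at least $N-|S_z|\ge N/2$ of them.

Suppose a hyperedge $\{w,x'_1,\dots,x'_d\}$ of $M_{z'}$ avoids $S_z$ and has $w\in A_z$. Let $\{w,x_1,\dots,x_d\}$ be the hyperedge of $M_z$ at $w$. Then $z-z'=x-x'$, so
$$\langle z-z',z\rangle=\sum_j\langle x_j-x_j',z_j\rangle<d\cdot\frac m{2P}=\frac D{2P}.$$
Lemma 5 forces $z'=z$. □

**Theorem 7.** *For every $r\ge3$ and $\delta>0$ there is $c>0$ such that the following holds for all large $k$ and all $n\ge k^{1+\delta}$. A one-pass algorithm that distinguishes $\kappa\le k$ from $\kappa\ge k^{1+c}$ requires $\Omega(k^{r-2-\delta}n)$ bits.*

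*Proof.* With $c$ as in Lemma 6, choose the largest $m$ for which $2dN^{1-c}\le k$. Then $N=\Theta(k^{1/(1-c)})$, so $N/2\ge k^{1+c}$ for large $k$. If the constant $P$ is large enough, then for large $k$ we also have
$$|W|+dN\le k^{1+\delta/2},\qquad |Z|\ge k^{d-\delta/2}.$$

Use one copy of $X_1,\dots,X_d$ and $\Omega(n/k^{1+\delta/2})$ copies of $W$, padded to $n$ vertices. Alice has a bit for each copy $i$ and each $z\in Z$. If it is $1$, she inserts $M_z$ using copy $i$ of $W$.

To learn the bit $(i,z)$, Bob lets $A$ be the set $A_z$ in copy $i$. He inserts all pairs inside $A$ and all pairs inside $V\setminus A$. If the bit is $0$, then $S_z$ separates $A$ from the remaining vertices, so $\kappa\le k$. If the bit is $1$, the two cliques are joined by at least $N/2$ disjoint hyperedges, so $\kappa\ge N/2$. This solves indexing on $\Omega(k^{d-1-\delta}n)$ bits. □

## 5 Approximation Schemes with Many Passes

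The last proof has two limitations. Bob's cliques reveal the relevant matching, so a second pass defeats it. Also, each matching carries only one bit. We now fix the possible cuts in advance and make the choice of matching part of the optimization. Each matching will carry a codeword.

### 5.1 Explicit Induced Matchings

We need nearly $N^{r-1}$ induced matchings of size $\Omega(N)$ on $O(N)$ vertices, described by a small circuit. The graph construction of Fischer et al. [12] gives only $N^{\Omega(1/\log\log N)}$ matchings (see [14]), so we build the required hypergraph directly.

In Section 4, the vertex $w$ recorded the carry vector $\chi$. As a result, each matching used only a small fraction of $W$. We avoid this by splitting the carry into three uniformly distributed shares. The next lemma is proved in Appendix A.

**Lemma 8.** *There are constants $\sigma\in(0,1)$ and $C_0\ge1$ such that for every $D$ there is a set $Y$ with $|Y|\le C_0^D$, and a joint distribution over a map $\psi:Y\to\mathbb Q^D$ and permutations $\pi_{v,0},\pi_{v,1},\pi_{v,2}$ of $Y$ for $v\in\{0,1\}^D$, with the following property. If $v$ has at most $\sigma D$ ones and $y\in Y$ is independent and uniform, then*
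$$\mathbb P\big[\psi(\pi_{v,0}(y))-2\psi(\pi_{v,1}(y))+\psi(\pi_{v,2}(y))=v\big]\ge1/2 .$$
*For every outcome, $\psi$ and the maps $(v,y)\mapsto\pi_{v,j}(y)$ have circuits of size $\operatorname{poly}(D)$.*

**Lemma 9.** *For every $r\ge3$ and $\delta>0$ there is $\gamma>0$ such that the following holds for all large $N$. There is an $r$-partite $r$-uniform hypergraph with $N$ vertices per part whose hyperedges are partitioned into induced matchings $M_s$, $s\in T$, of a common size $\mu\ge\gamma N$, where $|T|\ge N^{r-1-\delta}$. The indices $s$ have $O(\log N)$ bits. A circuit of size $N\operatorname{polylog}N$ decides whether $s\in T$ and, if so, lists $M_s$.*

*Proof.* Let $P$ be a large constant prime, $D=(r-1)m$ and $L=\lceil2P/\sigma\rceil$. Take $Z$ from Lemma 5 and $Y$ from Lemma 8. The parts, numbered $0,\dots,r-1$, are copies of $X=\{0,\dots,L-1\}^m\times Y$. Note that $|X|\le(C_1P)^m$, where $C_1$ depends only on $r$.

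*Hyperedges.* Fix $z=(z_1,\dots,z_{r-1})\in Z$ and a seed $(a,y)\in X$. Put $x_0=a$ and, for $j\ge1$,
$$x_j=(a+z_j)\bmod L=a+z_j-L\chi_j .$$
Let $\chi=(\chi_1,\dots,\chi_{r-1})\in\{0,1\}^D$. The hyperedge for this seed has vertex $u_j=(x_j,\pi_{\chi,j}(y))$ in part $j$, where $\pi_{\chi,j}$ is the identity for $j\ge3$.

Given $z$, each $u_j$ determines $a$, then $\chi$, then $y$. So the hyperedges of direction $z$ form a perfect matching.

*Exact hyperedges.* Let $(\lambda_0,\dots,\lambda_{r-1})=(1,-2,1,0,\dots,0)$. Define maps $\phi_j:X\to\mathbb Q^D$ by
$$\phi_0(x,y)=-(x,\dots,x)+L\psi(y),\qquad \phi_j(x,y)=(0,\dots,x,\dots,0)+L\lambda_j\psi(y)\quad(j\ge1),$$
where $x$ occupies block $j$. Call a hyperedge of direction $z$ *exact* if $\sum_j\phi_j(u_j)=z$. This holds whenever the identity in Lemma 8 holds for $v=\chi$.

For a random seed, each carry equals $1$ with probability at most $\sigma/2$. So $\chi$ has at most $\sigma D$ ones with probability at least $1/2$, and the hyperedge is exact with probability at least $1/4$. Fix an outcome of Lemma 8 for which at least $|Z||X|/4$ pairs of a direction and a seed are exact. An exact hyperedge determines its direction, so these hyperedges are distinct.

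*Matchings.* Divide the circle $\mathbb R/(DP^2)\mathbb Z$ into $J=2rP^3$ half-open arcs of length $D/(2rP)$. The *class* of an exact hyperedge consists of its direction $z$ and the $r$ arcs containing the numbers $\langle\phi_j(u_j),z\rangle$.

Let $T$ be the set of classes with at least $\mu_0=\lceil|X|/(8J^r)\rceil$ hyperedges. The other classes contain at most $|Z||X|/8$ hyperedges in total. Each class has at most $|X|$ hyperedges, so $|T|\ge|Z|/8$. For $s\in T$, let $M_s$ consist of the first $\mu_0$ hyperedges of class $s$ in seed order. Discard all other hyperedges.

*Inducedness.* Let $M_s$ have direction $z$, and suppose a retained hyperedge $(u'_j)_j$ of direction $z'$ lies within its vertex set. For any $(u_j)_j\in M_s$ and each $j$, the numbers $\langle\phi_j(u_j),z\rangle$ and $\langle\phi_j(u'_j),z\rangle$ lie in the same arc. Summing over $j$ shows that $\langle z-z',z\rangle$ is at distance less than $D/(2P)$ from a multiple of $DP^2$. By Lemma 5, $z'=z$. Hyperedges of one direction are disjoint, so $(u'_j)_j\in M_s$.

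*Parameters.* Choose the largest $m$ with $(C_1P)^m\le N$. Take $\lfloor N/|X|\rfloor$ disjoint copies of the construction, unite the copies of each $M_s$, and pad with isolated vertices. Then $\mu\ge N/(16J^r)$. Moreover,
$$|T|\ge\frac{(P/4)^{(r-1)m}}{8DP^2}\ge N^{r-1-\delta}$$
if $P$ is a large enough constant and $N$ is large.

Given $z$ and a seed, a circuit of size $\operatorname{poly}(D)=\operatorname{polylog}N$ computes the hyperedge, its exactness and its class. Given $s$, we test $z\in Z$ and run this circuit on every seed. We then count the hyperedges of class $s$ and extract the first $\mu_0$ with a sorting network. □

### 5.2 From Disjointness to a Gap

We use two published results. Circuit size includes the input gates.

**Theorem 10** (Spielman [18]). *There is $\beta>0$ such that for every large $\mu$ there is a binary code with message length $\ell\ge\beta\mu$, block length at most $\mu/2$ and distance at least $\beta\mu$, encoded by a circuit of size $O(\mu)$.*

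Let $E(x)\subseteq[\mu]$ be the support of the codeword of $x$ followed by its bitwise complement. Then $|E(x)\setminus E(x')|\ge\beta\mu$ whenever $x\ne x'$.

**Theorem 11** (Short PCPs of proximity [4, 5, 10]). *For every $\eta>0$ there is $\rho>0$ with the following property. For every circuit of size $t$ there is a 3-CNF formula with at most $t^{1+o(1)}$ clauses, over the circuit's inputs and auxiliary variables, such that:*

1. *every accepted input extends to a satisfying assignment;*
2. *if an assignment violates less than a $\rho$ fraction of the clauses, its input part is within relative Hamming distance $\eta$ of an accepted input.*

This is the usual constant-query statement, with each test written as a 3-CNF formula of constant size.

**Lemma 12.** *For every $r\ge3$ and $\delta\in(0,1)$ there is $\epsilon\in(0,1)$ such that the following holds for all large $k$. Without communicating, Alice and Bob can turn a disjointness instance on $\Omega(k^{r-\delta})$ bits into a hypergraph $F$, on a fixed set of at most $2k$ vertices, such that:*

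1. *$\tau(F)\le k$ if the inputs intersect, and $\tau(F)\ge(1+\epsilon)k$ otherwise;*
2. *$F$ consists of fixed pairs and of hyperedges of size $r$ supplied by the players;*
3. *there is a fixed vertex set $R_0$ that contains exactly one vertex of each supplied hyperedge and at most one vertex of each fixed pair.*

*Proof.* Let $\delta'=\delta/(2r)$ and $N=\lfloor k^{1-\delta'}\rfloor$. Apply Lemma 9 with $\delta'$, and give each player a separate copy of its vertex set. Let $W$ be the union of the two copies, so $|W|=2rN$. Number the hyperedges of each $M_s$ by $[\mu]$, in the order listed by the circuit.

*The players' hyperedges.* Split the inputs into blocks $x_s,y_s\in\{0,1\}^\ell$ for $s\in T$. Each input has $|T|\ell=\Omega(N^{r-\delta'})=\Omega(k^{r-\delta})$ bits. For every $s$, Alice supplies the hyperedges of her copy of $M_s$ whose numbers lie outside $E(x_s)$. Bob does the same with $E(y_s)$.

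Let $U(s,x,y)\subseteq W$ be the union of the hyperedges numbered $E(x)$ in Alice's copy of $M_s$ and those numbered $E(y)$ in Bob's copy. Since $M_s$ is induced, we have:

> $(*)$ If $(x,y)=(x_s,y_s)$, then $U(s,x,y)$ contains no supplied hyperedge. Otherwise it contains at least $\beta\mu$ disjoint supplied hyperedges.

*The formula.* Consider a circuit with input $(u,s,x,y)$, where $u\in\{0,1\}^W$. It accepts if $s\in T$, the strings $x$ and $y$ intersect, and $u$ is the indicator of $U(s,x,y)$. This circuit does not depend on the players' inputs.

By Lemma 9 and Theorem 10, it can be built with size $N\operatorname{polylog}N$, using sorting networks to convert a list of vertices into an indicator. It has at most $3rN$ input bits.

Apply Theorem 11 with $\eta=\beta\gamma/(12r)$, so that relative distance $\eta$ means at most $\beta\mu/4$ positions. By repeating the whole formula if necessary, assume its number $q$ of clauses satisfies $|W|\le q\le N^{1+o(1)}$. Let $b=\lceil q/|W|\rceil$.

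*The fixed pairs.* We use the standard conflict graph of a formula (compare [11]).

- For each clause, add a triangle of vertices of weight $1$, labelled by its three literals.
- Give each $v\in W$ weight $b$ and label $u_v$. Add a partner $\bar v$ of weight $b$ and label $\neg u_v$.
- Join every two vertices with opposite labels.

The total weight is $3q+2b|W|$. Put
$$k_0=2q+b|W|,\qquad \Delta=\min\{\rho q,\ b\beta\mu/4\}.$$
Since $q\le b|W|\le2q$, we have $\Delta\ge2\epsilon k_0$ for $\epsilon=\frac18\min\{\rho,\beta\gamma/(8r)\}$.

*Intersecting inputs.* Suppose $x_s$ and $y_s$ intersect. Extend the accepted input given by $(s,x_s,y_s)$ to a satisfying assignment. Choose one vertex with a true label from each triangle and each partner pair.

The chosen set meets $W$ in $U(s,x_s,y_s)$, so it is independent by $(*)$. Its weight is $q+b|W|$. Its complement is therefore a hitting set of weight $k_0$.

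*Disjoint inputs.* Suppose there is a hitting set of weight less than $k_0+\Delta$, and let $I$ be its complement. Then $I$ is independent and has weight greater than $q+b|W|-\Delta$. It has at most one vertex in each triangle and each partner pair. So it misses fewer than $\rho q$ triangles and fewer than $\beta\mu/4$ partner pairs.

The labels in $I$ are consistent, so some assignment makes them all true. This assignment violates fewer than $\rho q$ clauses. Its part $u$ therefore differs in at most $\beta\mu/4$ positions from the indicator of some $U=U(s,x,y)$ with $x$ and $y$ intersecting.

If $v\in U\setminus I$, then either $u_v=0$ or $I$ misses $\{v,\bar v\}$. Hence $|U\setminus I|<\beta\mu/2$. The players' inputs are disjoint, so $(x,y)\ne(x_s,y_s)$. By $(*)$, some supplied hyperedge lies inside $I$, a contradiction.

*Removing weights.* For large $k$ we have $k_0\le k$. Let $\lambda=\lfloor k/k_0\rfloor$. Replace each vertex of weight $\omega$ by $\lambda\omega$ twins, and each hyperedge by all choices of one twin per vertex. A set hits all copies of a hyperedge exactly when it contains all twins of one of its vertices. So the new hitting number is $\lambda$ times the weighted one.

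Finally, add $k-\lambda k_0$ disjoint pairs on new vertices. The result $F$ has at most $2k$ vertices. Its hitting number is at most $k$ for intersecting inputs, and at least $k+\lambda\Delta\ge(1+\epsilon)k$ for disjoint inputs.

Let $R_0$ consist of the twins of part $0$ in both players' copies. No fixed pair joins two twins of vertices of $W$, which gives the third property. □

### 5.3 The Lower Bound

**Theorem 13.** *For every $r\ge3$ and $\delta>0$ there is $\epsilon>0$ such that the following holds for all large $k$, all $n\ge4k$ and all $p\ge1$. A $p$-pass algorithm that distinguishes $\kappa\le k$ from $\kappa\ge(1+\epsilon)k$ on insert-only streams requires $\Omega(k^{r-1-\delta}n/p)$ bits.*

*Proof.* We may assume $\delta<1$. Partition the vertices into blocks $B_1,\dots,B_t$ of size $2k$ and a root set $R$ of size at least $2k$, where $t=\lfloor n/(2k)\rfloor-1\ge n/(6k)$. Insert all pairs inside $R$ and all pairs inside each block.

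Split a disjointness instance into $t$ pieces and apply Lemma 12 to obtain $F_1,\dots,F_t$. Place one common copy of $R_0$ in $R$, and place the other vertices of $F_i$ in $B_i$. Insert each hyperedge of $F_i$ that meets both $R$ and $B_i$. Every other hyperedge of $F_i$ is a fixed pair $\{u,v\}\subseteq B_i$. For such a pair, insert $\{u,v,w\}$ for all $w\in R$.

Call the result $G$. It has rank at most $r$. No hyperedge is repeated, since the players use different copies and their hyperedges contain no fixed pair of $F_i$.

Let $|S|<2k$. Then $R\setminus S$ and every $B_i\setminus S$ are nonempty cliques. No hyperedge meets two blocks. A hyperedge joining $B_i$ to $R$ survives exactly when $S$ fails to hit $F_i$. Therefore
$$\min\{\kappa(G),2k\}=\min\{\tau(F_1),\dots,\tau(F_t),2k\}.$$

The algorithm thus decides disjointness on $\Omega(tk^{r-\delta})=\Omega(k^{r-1-\delta}n)$ bits. The players can simulate it by exchanging its memory $2p-1$ times. □

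The same hypergraphs have no sparse approximate certificate.

**Corollary 14.** *With the parameters of Theorem 13, there is a hypergraph $G$ with $\kappa(G)\ge(1+\epsilon)k$ in which every spanning subhypergraph $H$ with $\kappa(H)\ge(1+\epsilon/2)k$ has $\Omega(k^{r-1-\delta}n)$ hyperedges.*

*Proof.* Take $G$ for the all-zero inputs. Fix a block $i$, an index $s\in T$ and any intersecting strings $x,y$. The argument for intersecting inputs, applied to $U(s,x,y)$, gives $k$ vertices that hit all of $F_i$ except hyperedges arising from $M_s$.

If $H$ has fewer than $\epsilon k/2$ of those hyperedges, deleting one more vertex from each disconnects $H$. So $H$ has at least $t|T|\epsilon k/2=\Omega(k^{r-1-\delta}n)$ hyperedges. □

## 6 Sparse Certificates

We finish by showing that Corollary 14 fails for a larger constant gap. For a spanning subhypergraph $H$ of $G$, let
$$\Phi(H)=\sum_{|S|\le k}\big(\text{number of components of }H\setminus S\ -\ 1\big).$$
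Then $\Phi(H)\le n(n+1)^k$, and $\Phi(H)=0$ exactly when $\kappa(H)>k$.

The *gain* of a hyperedge $e$ is $\Phi(H)-\Phi(H+e)$. Each $S$ disjoint from $e$ contributes one less than the number of components of $H\setminus S$ that $e$ meets. Hence gains never increase as $H$ grows. Let $\Lambda=1600\,n\log_2n$.

**Algorithm.** Start with no hyperedges in $H$, and make $\lceil\log_2(n(n+1)^k)\rceil+1$ passes, stopping early if $\Phi(H)=0$. In each pass:

1. Record the current value $\Phi_0=\Phi(H)$.
2. Add an arriving hyperedge to $H$ if its current gain is at least $\Phi_0/(2\Lambda)$.

**Analysis.** The next lemma applies threshold rounding to an average of the small cuts of $H$.

**Lemma 15.** *If $\kappa(G)\ge3rk$ and $\Phi(H)>0$, some hyperedge of $G$ has gain at least $\Phi(H)/\Lambda$.*

*Proof.* Consider the pairs $(S,A)$ with $|S|\le k$, where $A$ is a component of $H\setminus S$ other than one designated largest component. There are $\Phi(H)$ such pairs. For each, the set $B=V\setminus(A\cup S)$ has at least $(n-k)/2\ge n/4$ vertices.

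Say that $e$ *repairs* $(S,A)$ if it avoids $S$ and crosses $A$. If $e$ repairs $j\ge1$ pairs with the same $S$, it meets at least $\max\{j,2\}$ components of $H\setminus S$. Its gain is therefore at least half the total number of pairs it repairs.

For some power of two $a$, at least $\Phi(H)/\log_2n$ pairs have $a\le|A|<2a$. By averaging, there are vertices $v,w$ such that at least $a\Phi(H)/(4n\log_2n)$ of these have $v\in A$ and $w\in B$. Choose $(S,A)$ uniformly from this last family. It suffices to find a hyperedge that repairs it with probability at least $\xi=1/(200a)$. Suppose there is none.

Let $f_x=\mathbb P[x\in A]$ and $s_x=\mathbb P[x\in S]$. Then $\sum_xf_x\le2a$ and $\sum_xs_x\le k$. For vertices $u,u'$ of any hyperedge $e$ of $G$,
$$f_u-f_{u'}\le\mathbb P[e\text{ crosses }A]\le r\max_{x\in e}s_x+\xi .$$
Choose $\theta$ uniformly in $[0.1,0.9]$, and define
$$A^*=\{x:f_x\ge\theta\},\qquad S^*=\{x:|f_x-\theta|\le rs_x+\xi\}.$$

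If $e$ crosses $A^*$, its vertex with the largest $s_x$ lies in $S^*$. Since $f_v=1$, $f_w=0$ and $s_v=s_w=0$, we have $v\in A^*\setminus S^*$ and $w\notin A^*\cup S^*$. So $S^*$ always disconnects $G$.

A vertex can belong to $S^*$ only if $f_x+rs_x\ge1/20$. There are at most $20(2a+rk)$ such vertices, and each belongs to $S^*$ with probability at most $2.5(rs_x+\xi)$. Hence
$$\mathbb E|S^*|\le2.5rk+50\xi(2a+rk)\le2.75rk+0.5<3rk,$$
a contradiction. □

**Theorem 16.** *Every hypergraph of rank at most $r$ with $\kappa\ge3rk$ has a spanning subhypergraph with $\kappa>k$ and $O(kn\log^2n)$ hyperedges. With unrestricted running time, a deterministic algorithm distinguishes $\kappa\le k$ from $\kappa\ge3rk$ on insert-only streams using $O(k\log n)$ passes and $O(kn\log^3n)$ bits.*

*Proof.* Each pass adds at most $2\Lambda$ hyperedges. At its end, every hyperedge has gain less than $\Phi_0/(2\Lambda)$. If $\kappa(G)\ge3rk$, Lemma 15 gives $\Phi(H)<\Phi_0/2$, so the algorithm reaches $\Phi(H)=0$. If $\kappa(G)\le k$, it never does. The value of $\Phi$ can be computed within the space bound by enumerating the sets $S$. □

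Two players can run this algorithm by exchanging only the newly added hyperedges, at a total cost of $O(kn\log^3n)$ bits. For $k=n^{\Omega(1)}$, the communication bound behind Theorem 13 therefore does not extend to the factor $3r$.

## A Sharing a Sparse Vector

We encode a sparse vector by a quadratic map in fewer variables and evaluate that map at three points of a random line. This idea is borrowed from private information retrieval [7]. Over the integers it leaves an error, but the error is sparser than the original vector, so we can iterate.

*Proof of Lemma 8.* Define
$$\sigma_1=\sigma,\quad \sigma_{i+1}=\sigma_i^{5/4},\quad B_1=1,\quad M_i=\lceil B_i/\sigma_i^2\rceil,\quad B_{i+1}=4M_i^2,\quad w_i=\lceil\sigma_i^{1/3}D\rceil .$$
Choose $\sigma$ small enough that $\sum_i6\sigma_i^{1/12}\le1/2$. Let $f\ge0$ be the number of indices $i$ with $\sigma_iD\ge1$, and put
$$Y=\prod_{i=1}^f\{0,\dots,M_i-1\}^{2w_i}.$$

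The recurrence gives $\log M_{i+1}\le2\log M_i+O((5/4)^i)$, so $\log M_i=O(2^i)$. For $i\le f$ we have $w_i\le2\sigma_i^{1/3}D$. Since $\sigma_i$ decreases doubly exponentially,
$$\log|Y|=O\Big(D\sum_i2^i\sigma_i^{1/3}\Big)=O(D).$$

*The maps.* Choose independent uniformly random functions $g_i,h_i:[D]\to[w_i]$. Write the $i$th component of $y$ as $y_i=(a,b)$, where $a$ and $b$ have length $w_i$. Define
$$Q_i(a,b)=\big(a_{g_i(t)}b_{h_i(t)}\big)_{t\in[D]},\qquad \psi(y)=\sum_{i=1}^f2^{-i}Q_i(y_i).$$

Given $v$ and $y$, start with $v^1=v$ and perform the following steps for $i=1,\dots,f$.

1. Call $t\in\operatorname{supp}v^i$ *isolated* if no other element of the support has the same image under $g_i$.
2. Define $\alpha\in\mathbb Z^{w_i}$ by $\alpha_{g_i(t)}=v^i_t$ for isolated $t$, and zero elsewhere. Let $\beta\in\{0,1\}^{w_i}$ be the indicator of $h_i(\operatorname{supp}v^i)$.
3. For $j=0,1,2$, let $y_{i,j}=(y_i+j(\alpha,\beta))\bmod M_i$.
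4. Let $v^{i+1}=2v^i-\big(Q_i(y_{i,0})-2Q_i(y_{i,1})+Q_i(y_{i,2})\big)$.

Set $\pi_{v,j}(y)=(y_{1,j},\dots,y_{f,j})$. The shift applied to $y_i$ depends on $y$ only through $y_1,\dots,y_{i-1}$, so this is a permutation.

By induction, the entries of $v^i$ have absolute value at most $B_i$, because $2B_i+2M_i^2\le B_{i+1}$. Telescoping gives
$$\psi(\pi_{v,0}(y))-2\psi(\pi_{v,1}(y))+\psi(\pi_{v,2}(y))=v-2^{-f}v^{f+1}.$$
It remains to show that $v^{f+1}=0$ with probability at least $1/2$.

*One round.* Condition on the earlier rounds, and suppose $|\operatorname{supp}v^i|\le\sigma_iD$. For scalars,
$$ab-2(a+\alpha)(b+\beta)+(a+2\alpha)(b+2\beta)=2\alpha\beta .$$
So $v^{i+1}_t=0$ unless one of the following occurs.

- The coordinate $t$ is in the support but is not isolated. The expected number of such coordinates is at most $(\sigma_iD)^2/w_i\le\sigma_i^{5/3}D$.
- The coordinate $t$ is outside the support, but $g_i(t)\in g_i(\operatorname{supp}v^i)$ and $h_i(t)\in h_i(\operatorname{supp}v^i)$. This has probability at most $(\sigma_iD/w_i)^2\le\sigma_i^{4/3}$.
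- Reduction modulo $M_i$ changes one of the entries used for coordinate $t$. This has probability at most $(2B_i+2)/M_i\le4\sigma_i^2$.

Hence $\mathbb E|\operatorname{supp}v^{i+1}|\le6\sigma_i^{4/3}D$. By Markov's inequality, the support has size greater than $\sigma_{i+1}D$ with probability at most $6\sigma_i^{1/12}$. With probability at least $1/2$ no round fails, and then $|\operatorname{supp}v^{f+1}|\le\sigma_{f+1}D<1$.

*Circuit size.* There are $O(\log\log D)$ rounds, and all numbers are dyadic rationals with $\operatorname{polylog}D$ bits. Once the functions $g_i,h_i$ are hard-wired, every step has a circuit of size $\operatorname{poly}(D)$. □
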